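# A complexity dichotomy for variational inequalities under convex, rotation invariant Jacobian conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The two classical hypotheses that make a variational inequality tractable are symmetry and positive semidefiniteness of its Jacobian matrix. In this paper we examine every hypothesis of the same type: a convex cone of admissible Jacobians that is invariant under orthogonal changes of coordinates, admits all convex programs, and allows us to append independent quadratic variables. We prove a dichotomy for Lipschitz problems on compact convex sets, counting function evaluations.

Call a matrix *area-monotone* if the two smallest eigenvalues of its symmetric part have a nonnegative sum. If all admissible matrices are symmetric, or all are area-monotone, a projection algorithm reaches relative accuracy $\epsilon$ in $O(\epsilon^{-2})$ or $O(\epsilon^{-5})$ evaluations respectively, in every dimension. Under any other hypothesis of this type, some fixed accuracy requires $e^{\Omega(n)}$ evaluations in dimension $n$, even with randomization. Area-monotone problems need have neither an objective function nor a Minty solution, and our analysis of them rests on Stokes' theorem. Finally, if the hypothesis also allows dummy variables, then a bound polynomial in $n$ and $\log(1/\epsilon)$ is possible exactly when the hypothesis implies monotonicity.

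## 1 Introduction

In this paper we study the number of evaluations of $f$ needed to solve, approximately, the variational inequality problem

$$VI(f,K):\quad \text{Find } x^{opt}\in K:\quad f(x^{opt})^t(x-x^{opt})\ge 0\quad \forall x\in K, \tag{1}$$

in which $K\subseteq R^n$ is compact and convex and $f:K\to R^n$ is Lipschitz continuous.

Magnanti and Perakis [11] asked whether general asymmetric problems can be solved efficiently. They showed that four cutting plane algorithms need only polynomially many iterations when $f$ is strongly-f-monotone (co-coercive). Some assumption is necessary, since Hirsch, Papadimitriou and Vavasis [9] proved an exponential lower bound for Brouwer fixed points.

The two traditional assumptions concern the Jacobian matrix $\nabla f$. If it is symmetric, then (1) is the stationarity condition of an optimization problem. If it is positive semidefinite, then $f$ is monotone. Both assumptions hold for convex programs and survive the addition of problem functions. Both are independent of the choice of orthonormal coordinates and pass from one dimension to the next. We call any assumption with these properties a *Jacobian condition* (Definition 3 makes this precise), and we consider three questions:

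- *Does any Jacobian condition weaker than monotonicity lead to an efficient algorithm?*
- *If so, how far can monotonicity be weakened?*
- *When is monotonicity necessary for polynomiality in the sense of [11]?*

The answers involve the following notion. Let $\lambda_1(A)\le\lambda_2(A)\le\dots$ denote the eigenvalues of $(A+A^t)/2$.

**Definition 1.** *A square matrix $A$ is monotone if $\lambda_1(A)\ge0$. It is area-monotone if*

$$u^tAu+v^tAv\ge0\quad\text{for every orthonormal pair } u,v.$$

*For $n\ge2$ this says that $\lambda_1(A)+\lambda_2(A)\ge0$. A Lipschitz function is area-monotone if its Jacobian matrix is area-monotone almost everywhere.*

The flow $\dot x=-f(x)$ of a monotone function does not increase lengths. The flow of an area-monotone function may increase lengths, but it does not increase areas.

We prove the following results. The accuracy $\epsilon$ is measured relative to the diameter of $K$ and to bounds on $f$ and its Lipschitz constant.

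1. A regularized projection algorithm solves every area-monotone problem with $O(\epsilon^{-5})$ evaluations and projections, whatever the dimension (Theorem 3.1).

2. If a Jacobian condition implies neither symmetry nor area-monotonicity, then some fixed accuracy requires $e^{\Omega(n)}$ evaluations (Theorem 5.1). Symmetry and area-monotonicity are therefore the only two maximal Jacobian conditions that avoid exponential complexity (Theorem 5.2). For example, the condition $\lambda_1+\lambda_2+\theta\lambda_3\ge0$ is tractable for $\theta=0$ and intractable for every $\theta\in(0,1]$.

3. A Jacobian condition that allows dummy variables admits a bound polynomial in $n$ and $\log(1/\epsilon)$ if and only if it implies monotonicity. Area-monotonicity admits no such bound, even in the plane (Theorem 5.3).

**Table I: Evaluations needed under a Jacobian condition.**

| Condition | Upper bound | Lower bound |
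|---|---|---|
| Monotonicity | polynomial in $n$, $\log(1/\epsilon)$ [1], [13] | |
| Symmetry | $O(\epsilon^{-2})$ (classical) | $\epsilon^{-\Omega(1)}$ for $n=2$ [3], [16] |
| Area-monotonicity | $O(\epsilon^{-5})$ (Theorem 3.1) | $\epsilon^{-\Omega(1)}$ for $n=2$ (Theorem 5.3) |
| Any condition implying neither of the last two | | $e^{\Omega(n)}$ for a fixed $\epsilon$ (Theorem 5.1) |

Several nonmonotone classes are known to be tractable. Anagnostides, Farina, Sandholm and Zhang [1] give a polynomial algorithm for problems with a Minty solution, that is, a point $x^*\in K$ with $f(x)^t(x-x^*)\ge0$ on $K$. Diakonikolas, Daskalakis and Jordan [6] treat a weak Minty condition. The papers [5] and [7] treat maps that are nonexpansive in an $\ell_p$ norm. These classes are not closed under addition, or not under rotation, so our classification does not cover them.

Area-monotonicity comes from the theory of differential equations. Smith [15] and Li and Muldowney [10] showed that a strict form of it, on suitable domains, forces bounded trajectories to converge to equilibria (see also [12] and [17]). They exclude closed orbits by an area argument and then apply Pugh's closing lemma, which gives no rate. We use the same contraction of areas to obtain a dimension-free estimate, for a discrete algorithm and with constraints.

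Our hard problems hide a long path inside a tube, as in [9] and in Rubinstein's Euclidean construction [14]. The new difficulty is to do so while violating area-monotonicity by an arbitrarily small relative amount. The radial profile that we use resembles the Riesz kernels in Harvey and Lawson's theory of $p$-convexity [8].

Section 2 defines the problem classes. Section 3 gives the algorithm and its analysis. Section 4 examines the structure of Jacobian conditions. Section 5 proves the lower bounds and the dichotomy, and Section 6 lists some open questions. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces.

## 2 Problem classes and the measure of complexity

**ASSUMPTIONS**

**A1.** $K\subseteq R^n$ is compact and convex, has a nonempty interior, and has diameter $D$.

**A2.** For a given constant $M$, $\|f(x)\|\le M$ and $\|f(x)-f(y)\|\le (M/D)\|x-y\|$ on $K$.

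Let $\Pi$ denote projection onto $K$, and let $N_K(x)$ be the normal cone at $x$. We use two measures of error:

$$gap(x)=\max_{y\in K}f(x)^t(x-y),\qquad res(x)=dist\big(0,\ f(x)+N_K(x)\big).$$

Note that $gap(x)\le D\,res(x)$.

**Definition 2.** *For $0<\epsilon\le1$, a point $x\in K$ is an $\epsilon$-near solution if $gap(x)\le\epsilon MD$.*

An algorithm knows $K$, $M$ and $\epsilon$. It learns about $f$ only by evaluating it at points of $K$, and its cost is the number of evaluations.

**Definition 3.** *A Jacobian condition is a sequence of sets $\mathcal C_n\subseteq R^{n\times n}$, $n\ge1$, with the following properties.*

*C1. $\mathcal C_n$ is a convex cone containing all symmetric positive semidefinite matrices.*

*C2. If $A\in\mathcal C_n$ and $Q$ is orthogonal, then $QAQ^t\in\mathcal C_n$.*

*C3. For every $A\in\mathcal C_n$ there is a $\rho\ge0$ such that $diag(A,\rho I_m)\in\mathcal C_{n+m}$ for all $m\ge1$.*

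*The condition allows dummy variables if C3 always holds with $\rho=0$. A problem satisfies the condition if it satisfies A1 and A2, and $\nabla f(x)\in\mathcal C_n$ for almost all $x\in K$.*

Property C3 says that we may append independent variables, each minimizing a sufficiently steep convex quadratic. We will use the following standard facts about a projection step.

**LEMMA 2.1:** Let $f$ have Lipschitz constant $\Lambda$. For $x\in K$ and $\tau>0$, let $x^+=\Pi(x-\tau f(x))$ and $d=x^+-x$. Then

$$f(x)^td\le-\|d\|^2/\tau,\qquad res(x^+)\le(1/\tau+\Lambda)\|d\|.$$

If $\tau=1/\Lambda$, then $res(x^+)\le2\sqrt{\Lambda\, gap(x)}$.

**Proof:** The vector $-d/\tau-f(x)$ lies in $N_K(x^+)$. Its inner product with $x-x^+$ is therefore nonpositive, which gives the first inequality. Adding $f(x^+)$ to this vector gives the second. If $\tau=1/\Lambda$, the first inequality implies $\Lambda\|d\|^2\le gap(x)$, and the last claim follows. Q.E.D.

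## 3 A projection algorithm for area-monotone problems

In this section we scale $x$ and $f$ so that $D=M=1$.

**THE REGULARIZED PROJECTION ALGORITHM**

**ITERATION 0:** Choose $x^0\in K$. Set $\mu=\epsilon/3$ and $\tau=(\mu/32)^2$, and let

$$F(x)=f(x)+\mu(x-x^0),\qquad \Phi(x)=\Pi(x-\tau F(x)).$$

**ITERATION k:** Set $x^k=\Phi(x^{k-1})$.

**STOP** and return $x^k$ when $\|x^k-x^{k-1}\|\le\tau\mu$.

If $f$ is area-monotone, then almost everywhere on $K$, and for every orthonormal pair $u,v$,

$$\|F\|\le2,\qquad\|\nabla F\|\le2,\qquad u^t\nabla Fu+v^t\nabla Fv\ge2\mu. \tag{2}$$

There need be no objective function to decrease, and the distance to a solution may increase. We consider instead the polygon through the iterates, closed by a chord. If the algorithm runs for a long time, the circulation of $F$ around this polygon is large. However, $\Phi$ maps the polygon almost onto itself, and $\Phi$ contracts areas. These two facts will force the circulation to be small.

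For an oriented Lipschitz curve $\Gamma$ in $K$, let $C(\Gamma)=\int_\Gamma F(x)^tdx$. We extend $C$ additively to formal sums of curves, and write $\Phi^j\Gamma$ for the image of $\Gamma$ under $j$ applications of $\Phi$. A *surface* is a Lipschitz map $S:[0,1]^2\to K$. It has an oriented boundary $\partial S$, and

$$area(S)=\iint\|\partial_1S\wedge\partial_2S\|,$$

where $\|p\wedge q\|$ is the area of the parallelogram spanned by $p$ and $q$.

**LEMMA 3.1:** Suppose that $F$ is continuously differentiable near $K$ and satisfies (2) with $3\mu/2$ in place of $2\mu$. If $\tau\le\mu/8$, then for every surface $S$ and every $j\ge0$,

$$|C(\Phi^j\partial S)|\le4(1-\tau\mu)^j\,area(S).$$

**Proof:** Let $A=I-\tau\nabla F(x)$. For orthonormal $u,v$,

$$\|Au\wedge Av\|\le\tfrac12\big(\|Au\|^2+\|Av\|^2\big)\le1-\tfrac32\tau\mu+4\tau^2\le1-\tau\mu.$$

So the map $S'=S-\tau F\circ S$ has area at most $(1-\tau\mu)\,area(S)$.

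Since $\Pi$ is nonexpansive, $\|\nabla(\Pi\circ S')z\|\le\|\nabla S'z\|$ for all $z\in R^2$ wherever both derivatives exist. Comparing Gram determinants shows that projection does not increase area. Hence $area(\Phi^j\circ S)\le(1-\tau\mu)^j\,area(S)$.

Finally, for any surface, Stokes' theorem gives

$$|C(\partial S)|=\Big|\iint(\partial_2S)^t(\nabla F-\nabla F^t)\,\partial_1S\Big|\le4\,area(S).$$

We apply this inequality to $\Phi^j\circ S$. Q.E.D.

**Proposition 3.1:** Let $0<\mu\le1$ and $\tau=(\mu/32)^2$. If $F$ is Lipschitz and satisfies (2), then the iterates $x^{k+1}=\Phi(x^k)$ satisfy

$$\sum_{k\ge0}\|x^{k+1}-x^k\|^2\le30\,\tau/\mu.$$

**Proof:** Fix $T\ge1$. Let $d_k=x^{k+1}-x^k$ and $E=\sum_{k<T}\|d_k\|^2$.

We may assume that $F$ satisfies the hypotheses of Lemma 3.1. Indeed, let $p$ be an interior point of $K$, and replace $F(x)$ by a sufficiently fine mollification of $F$ evaluated at $(1-h)x+hp$. For $0<h\le1/4$ this function satisfies those hypotheses. It converges uniformly to $F$ as $h\to0$, so the corresponding values of $E$ converge as well.

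*Step 1: the circulation around the polygon.* Let $\sigma_k$ be the segment from $x^k$ to $x^{k+1}$, and let $\chi$ be the segment from $x^T$ to $x^0$. Set $\Gamma=\sigma_0+\dots+\sigma_{T-1}+\chi$. By Lemma 2.1, and since $\tau\le1/4$,

$$C(\sigma_k)\le F(x^k)^td_k+\|d_k\|^2\le-\frac{3}{4\tau}\|d_k\|^2.$$

Also $C(\chi)\le2$. Therefore

$$\frac{3E}{4\tau}\le2+|C(\Gamma)|. \tag{3}$$

*Step 2: the polygon is almost invariant.* We can write

$$\Phi\Gamma-\Gamma=\sum_{k<T}(\Phi\sigma_k-\sigma_{k+1})+(\sigma_T+\Phi\chi-\sigma_0-\chi). \tag{4}$$

Each term in parentheses is a closed curve, and we fill it with a ruled surface. Suppose that two curves $p,q:[0,1]\to K$ have speed at most $\ell$ and that $\|p(s)-q(s)\|\le w$ for all $s$. Then the surface $(1-u)p(s)+uq(s)$ lies in $K$ and has area at most $\ell w$.

The curves $\chi$ and $\Phi\chi$ have speed at most $1+2\tau\le3/2$, and $\|\Phi(x)-x\|\le2\tau$ on $K$. So the last term of (4) bounds a surface of area at most $3\tau$.

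For the $k$th term of the sum, take $p(s)=\Phi(x^k+sd_k)$ and $q(s)=x^{k+1}+sd_{k+1}$. These curves have the same endpoints, and both have speed at most $\ell_k=(1+2\tau)\|d_k\|$. Since $\int_0^1p'=d_{k+1}$,

$$\int_0^1\|p'-q'\|^2=\int_0^1\|p'\|^2-\|d_{k+1}\|^2\le\ell_k^2-\|d_{k+1}\|^2.$$

Since $p-q$ vanishes at both ends, $\|p-q\|\le w_k:=\frac12(\ell_k^2-\|d_{k+1}\|^2)^{1/2}$.

A single $w_k$ can be comparable to $\ell_k$, because projection can bend a segment sharply. However, the squares of these widths nearly telescope:

$$\sum_{k<T}(\ell_k^2-\|d_{k+1}\|^2)\le5\tau E+\|d_0\|^2\le5\tau(E+\tau).$$

By Cauchy's inequality,

$$\sum_{k<T}\ell_kw_k\le\tfrac34\sqrt E\,\sqrt{5\tau(E+\tau)}\le2\sqrt\tau\,(E+\tau).$$

Thus $\Phi\Gamma-\Gamma$ is a sum of boundaries of surfaces whose total area is at most $2\sqrt\tau(E+\tau)+3\tau$.

*Step 3: the circulation is small.* The polygon $\Gamma$ bounds a surface, namely its cone with apex $x^0$. By Lemma 3.1, $C(\Phi^j\Gamma)\to0$. Consequently

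$$C(\Gamma)=-\sum_{j\ge0}C\big(\Phi^j(\Phi\Gamma-\Gamma)\big).$$

Applying Lemma 3.1 to the surfaces of Step 2 and summing the geometric series, we obtain

$$|C(\Gamma)|\le\frac4{\tau\mu}\Big(2\sqrt\tau(E+\tau)+3\tau\Big)=\frac E{4\tau}+\frac14+\frac{12}\mu.$$

With (3), this gives $E/(2\tau)\le9/4+12/\mu$. So $E\le30\tau/\mu$ for every $T$. Q.E.D.

**THEOREM 3.1:** Suppose that $VI(f,K)$ satisfies A1 and A2.

a. If $f$ is area-monotone, the regularized projection algorithm returns an $\epsilon$-near solution in $O(\epsilon^{-5})$ iterations.

b. (Classical.) If $\nabla f$ is symmetric almost everywhere, the projection algorithm without regularization finds an $\epsilon$-near solution in $O(\epsilon^{-2})$ iterations.

The implied constants are absolute. Each iteration uses one evaluation and one projection.

**Proof:** a. By Proposition 3.1, at most $30/(\tau\mu^3)=30720\,\mu^{-5}$ steps are longer than $\tau\mu$. By Lemma 2.1, the gap of $F$ at the returned point is at most $(1/\tau+2)\tau\mu\le2\mu$. Since $\|F-f\|\le\mu$, the gap of $f$ is at most $3\mu=\epsilon$.

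b. Take $F=f$ and $\tau=1/4$. Now $f$ is a gradient, so $C(\Gamma)=0$, and (3) gives $E<1$. Hence at most $25\epsilon^{-2}$ steps are longer than $\epsilon/5$. By Lemma 2.1, any other step ends at an $\epsilon$-near solution. Q.E.D.

**Remark:** If $f$ itself satisfies (2) for some $\mu\in(0,1]$, no regularization is needed. Proposition 3.1 then gives an $\epsilon$-near solution in $O(\mu^{-3}\epsilon^{-2})$ iterations, and it shows that every limit point of the iterates solves (1).

## 4 The structure of Jacobian conditions

**EXAMPLES:**

(a) Symmetry and monotonicity are Jacobian conditions that allow dummy variables. Area-monotonicity is a Jacobian condition, with $\rho=\|A\|$ in C3.

(b) The function $f(x)=(-x_1,\ x_2+x_3,\ x_3-x_2)$ on $[-1,1]^3$ is asymmetric and area-monotone. It has no Minty solution, since the points $x=(\pm1,0,0)$ would require both $x_1^*\ge1$ and $x_1^*\le-1$.

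(c) In the plane, area-monotonicity means that $f$ has nonnegative divergence. This class includes every Hamiltonian vector field.

(d) For $0<\theta\le1$, the inequality $\lambda_1+\lambda_2+\theta\lambda_3\ge0$, with no restriction when $n\le2$, is a Jacobian condition. Convexity holds because the sum of the $k$ smallest eigenvalues is concave, and C3 holds with $\rho=2\|A\|/\theta$.

(e) For $\theta>0$, the two inequalities $\|A-A^t\|\le\theta\,tr(A)/n$ and $\lambda_1(A)\ge-\theta\,tr(A)/n$ define a Jacobian condition, with $\rho=\|A\|$. It describes problems that are close to convex programs.

Conditions (d) and (e) imply neither symmetry nor area-monotonicity. We next show that all such conditions admit small perturbations of one particular matrix,

$$P_n=diag(0,0,1,\dots,1)\in R^{n\times n}.$$

**Proposition 4.1:** Suppose that a Jacobian condition admits a matrix that is not area-monotone. Then there are $n_0\ge3$ and $\delta\in(0,1]$ such that

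$$P_n+diag(B,0)\in\mathcal C_n\qquad\text{for all } n\ge n_0 \tag{5}$$

whenever $B$ is a symmetric $3\times3$ matrix with $\|B\|\le\delta$. If the condition also admits an asymmetric matrix, we can choose $n_0$ and $\delta$ so that (5) holds for all $3\times3$ matrices $B$ with $\|B\|\le\delta$.

**Proof:** By C3, we can choose $m\ge3$ so that $\mathcal C_m$ contains a matrix that is not area-monotone, and also an asymmetric matrix if the condition admits one.

Let $V$ be the linear span of $\mathcal C_m$. By C1 it contains all symmetric matrices. If it contains any other matrix, it contains a skew matrix $Z$ with some entry $Z_{ij}\ne0$. Averaging $Q_{ii}Q_{jj}\,QZQ$ over all diagonal sign matrices $Q$ removes every entry except $Z_{ij}$ and $Z_{ji}$. Permuting coordinates then shows that $V=R^{m\times m}$.

We claim that $P_m$ lies in the interior of $\mathcal C_m$ relative to $V$. Suppose not. Since $P_m\in\mathcal C_m$, there is a nonzero $W\in V$ such that, in the trace inner product,

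$$\langle W,A\rangle\ge0\quad\forall A\in\mathcal C_m,\qquad\langle W,P_m\rangle=0.$$

We first show that $tr(W)>0$. Taking $A=I$ gives $tr(W)\ge0$. For $A\in\mathcal C_m$, the function $Q\mapsto\langle W,QAQ^t\rangle$ on the orthogonal group is continuous and nonnegative, and its mean is $tr(W)\,tr(A)/m$. If $tr(W)=0$, this function vanishes identically. Then $W$ is orthogonal to $V$, which is impossible.

Now average $Q^tWQ$ over the orthogonal matrices $Q=diag(Q_1,Q_2)$ with blocks of sizes $2$ and $m-2$. The average has the form $diag(\alpha I_2,\alpha'I_{m-2})$. Here $(m-2)\alpha'=\langle W,P_m\rangle=0$, and so $\alpha=tr(W)/2>0$. By C2, the average has a nonnegative inner product with every $A\in\mathcal C_m$. Thus $A_{11}+A_{22}\ge0$ on $\mathcal C_m$. By C2 again, every matrix in $\mathcal C_m$ is area-monotone. This contradiction proves the claim.

Consequently, for some $\delta'\in(0,1]$, the convex hull of finitely many matrices of $\mathcal C_m$ contains every $P_m+B$ with $B\in V$ and $\|B\|\le\delta'$. By C1, a single $\rho\ge1$ serves in C3 for all of these finitely many matrices. By convexity,

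$$diag(P_m+B,\ \rho I_{n-m})\in\mathcal C_n\qquad\text{for all }n\ge m.$$

Dividing by $\rho$ and adding $(1-1/\rho)\,diag(P_m,0)$ gives (5), with $n_0=m$ and $\delta=\delta'/\rho$. Q.E.D.

## 5 Complexity analysis of Jacobian conditions

### 5.1 A family of hard problems

Fix $\delta\in(0,1]$ and $n\ge3$, and let $K$ be the ball of radius $2$ about the origin. We start from the function $f(x)=x$ and alter it in a thin tube around a long curve. The alteration moves the solution from the origin to the far end of the curve.

**The curve.** Let $N\ge3$, and let $v_1,\dots,v_N$ be unit vectors with

$$|v_i^tv_j|\le1/10\qquad\text{for } i\ne j. \tag{6}$$

For integers $i$, define control points

$$p_i=iv_1\ \ (i\le1),\qquad p_i=v_i\ \ (1\le i\le N),\qquad p_i=(i-N+1)v_N\ \ (i\ge N).$$

Let $\gamma:R\to R^n$ be the continuously differentiable quadratic spline

$$\gamma(i+u)=\tfrac12(1-u)^2p_{i-1}+(\tfrac12+u-u^2)p_i+\tfrac12u^2p_{i+1},\qquad0\le u\le1.$$

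For $s\le1$ the curve is the ray $\gamma(s)=(s-\frac12)v_1$, which passes through the origin. For $s\ge N+1$ it is a ray in the direction $v_N$. Let $e=\gamma'/\|\gamma'\|$, and let $\gamma_\perp=\gamma-(\gamma^te)e$.

**LEMMA 5.1:** There are absolute constants $c\in(0,1)$ and $\beta\ge1$ with the following properties.

a. $c\le\|\gamma'\|\le2$, and $\|\gamma''\|\le4$ away from the integers.

b. $\|\gamma(s)-\gamma(s')\|\ge c\min\{1,|s-s'|\}$ for all $s,s'$.

c. For $1\le s\le N$, we have $\|\gamma\|\le1$ and $\gamma^te+\beta\|\gamma_\perp\|\ge c$.

**Proof:** We have $\gamma'(i+u)=(1-u)(p_i-p_{i-1})+u(p_{i+1}-p_i)$, and all the upper bounds follow directly.

Two points of the curve involve at most six of the vectors $v_i$. By (6), the Gram matrix of any six has its eigenvalues in $[1/2,3/2]$. So it suffices to prove the lower bounds in (a) and (b) for orthonormal vectors. In that case, up to isometry, there are only finitely many kinds of pieces (curved arcs and the two rays), and finitely many kinds of pairs of pieces, independently of $n$ and $N$.

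Consecutive differences of control points are nonzero, and are either equal or linearly independent. So $\gamma'$ never vanishes, which gives (a).

Part (a) implies (b) when $|s-s'|$ is small. The curve is also injective: the set of $v_i$ with nonzero coefficients identifies the arc, knot or ray, and one coefficient then identifies the parameter. Since the two rays are not parallel, compactness gives the rest of (b).

For (c), first take $s=1+u$ with $0\le u\le1$. In the basis $v_1,v_2$, the determinant of $\gamma$ and $\gamma'$ is $(u+u^2)/2$. For $2\le s\le N$, the coefficients of $\gamma$ sum to one, while those of $\gamma'$ sum to zero. Thus on $[1,N]$ the vector $\gamma_\perp$ vanishes only at $s=1$, where $\gamma^te=1/2$. The quantities in (c) depend continuously on $u$ and on a Gram matrix of order at most three, and these range over compact sets. So (c) holds for a sufficiently large $\beta$ and small $c$. Q.E.D.

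**The tube.** Let $r(x)$ be the distance from $x$ to the curve. Suppose that $r(x)<R_0$, where $R_0$ is a small absolute constant. By Lemma 5.1b, the parameters $s$ with $\|x-\gamma(s)\|<2R_0$ lie in an interval of length at most $4R_0/c$. By Lemma 5.1a, the function $\|x-\gamma(s)\|^2$ is strongly convex on that interval. Hence $x$ has a unique nearest point $\gamma(s(x))$, and $s(x)$ is locally Lipschitz. We write

$$x=\gamma(s)+r\nu,\qquad\|\nu\|=1,\quad\nu^te=0.$$

Let $w$ be the curvature vector of the curve, so that $\|w\|\le4/c^2$. Implicit differentiation of $(x-\gamma)^te=0$ gives, almost everywhere in the tube,

$$\nabla[\gamma(s(x))]=\frac{ee^t}{1-rw^t\nu},\qquad\nabla[e(s(x))]=\frac{we^t}{1-rw^t\nu}, \tag{7}$$

and the gradient of $r$ is $\nu$.

**The problem function.** Set

$$\theta=\frac\delta{2(1+\beta)},\qquad a_0=\frac8\theta,\qquad R=\min\Big\{R_0,\ \frac1{20},\ \frac c{4\beta},\ \frac{\theta c^2}8\Big\}.$$

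The decreasing function

$$\bar a(r)=\frac\theta{1+\theta}\big(R^{1+\theta}r^{-\theta}-r\big)$$

satisfies $\bar a(R)=0$ and $\bar a'=-\theta(1+\bar a/r)$. Because $\theta>0$, it is unbounded as $r\to0$. This is the feature that area-monotonicity would rule out. Choose $r_0\in(0,R)$ with $\bar a(r_0)=a_0$.

We define two Lipschitz profiles $a$ and $b$ as follows.

- On $[r_0,R]$, let $a=\bar a$ and $b=\beta\min\{a,4\}$.
- On $[0,r_0]$, let $a(r)=a_0r/r_0$.
- On $[0,r_0/2]$, let $b=-4$. On $[r_0/2,r_0]$, let $b$ increase linearly from $-4$ to $4\beta$.

Finally, let

$$f(x)=\begin{cases}x+a(r)\nu+b(r)e&\text{if } r(x)<R,\\ x&\text{otherwise.}\end{cases} \tag{8}$$

In the direction field $-f$, the term $a$ attracts points to the curve. The term $b$ carries them forward in the core of the tube and backward in its outer shell. This reversal, which prevents unwanted solutions, follows [9].

**LEMMA 5.2:** The function (8) satisfies A2 with a constant $M$ depending only on $\delta$. If (5) holds in dimension $n$ for all $3\times3$ matrices $B$ with $\|B\|\le\delta$, then $\nabla f\in\mathcal C_n$ almost everywhere.

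**Proof:** The function $f$ is locally Lipschitz, because $a(r)/r$ is constant near $r=0$ and $a(R)=b(R)=0$. Outside the tube, $\nabla f=I$.

Inside the tube, let $P=I-ee^t-\nu\nu^t$, and split $a'=a'_+-a'_-$ into its positive and negative parts. By (7),

$$\nabla f=\Big(1+\frac ar\Big)P+\Big[ee^t+(1+a'_+)\nu\nu^t\Big]+G, \tag{9}$$

where

$$G=-a'_-\,\nu\nu^t+b'\,e\nu^t+\frac{\big(bw-a(w^t\nu)e\big)e^t}{1-rw^t\nu}.$$

Since $r\|w\|\le1/2$ and $2\|w\|\le\theta/R$,

$$\|G\|\le a'_-+|b'|+\frac\theta R(a+|b|).$$

If $r_0<r<R$, then $a'_-+|b'|\le(1+\beta)\theta(1+a/r)$ and $a+|b|\le(1+\beta)a$.

If $0<r<r_0$, then $a'_-=0$ and $a/r=a_0/r_0$. Moreover, $|b'|\le8(1+\beta)/r_0=(1+\beta)\theta\,a/r$ and $a+|b|\le(1+\beta)a_0$.

In both cases,

$$\|G\|\le2(1+\beta)\theta\Big(1+\frac ar\Big)=\delta\Big(1+\frac ar\Big).$$

The rows and columns of $G$ lie in the span of $e$, $\nu$ and $w$. Choose an orthonormal basis that begins with $e,\nu$ and whose first three vectors span a space containing $w$. In this basis, $P+G/(1+a/r)$ has the form (5). The bracket in (9) is symmetric and positive semidefinite. So C1 and C2 imply that $\nabla f\in\mathcal C_n$.

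All the terms in (8) and (9) are bounded on $K$ in terms of $\delta$ alone, which gives A2. Q.E.D.

**LEMMA 5.3:** There is an $\epsilon_1>0$, depending only on $\delta$, such that every $x\in K$ with $gap(x)<\epsilon_1$ satisfies $r(x)<R$ and $s(x)>N$.

**Proof:** On the ball $K$, $gap(x)=f(x)^tx+2\|f(x)\|$. We bound this quantity from below in each of the other three cases.

*Case 1: $r\ge R$.* The origin lies on the curve, so $\|x\|\ge R$. Since $f(x)=x$, we have $gap(x)\ge2R$.

*Case 2: $r<R$ and $s\le1$.* Here $x=zv_1+r\nu$ with $-2\le z\le1/2$. Thus $f(x)=qv_1+(r+a)\nu$ with $q=z+b$, and

$$gap(x)\ge zq+2\sqrt{q^2+(r+a)^2}.$$

If $r\le r_0/2$, then $q\le-7/2$, and $gap(x)\ge(2-z)|q|\ge5$. Otherwise

$$gap(x)\ge2\Big(\sqrt{q^2+r_0^2/4}-|q|\Big),$$

which is bounded away from zero because $|q|\le2+4\beta$.

*Case 3: $r<R$ and $1\le s\le N$.* Here $\|x\|\le3/2$, so $gap(x)\ge\|f(x)\|/2$. Let $\eta=c/(4\beta)$. We claim that $\|f(x)\|>\eta$.

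Suppose not. Taking the components of $f=\gamma+(r+a)\nu+be$ along $e$ and orthogonal to $e$, we obtain

$$|\gamma^te+b|\le\eta,\qquad\big|\,r+a-\|\gamma_\perp\|\,\big|\le\eta.$$

The first inequality rules out $r\le r_0/2$, where $b=-4$. The second gives $a\le2$, which rules out $r_0/2\le r\le r_0$, where $a\ge a_0/2$. Hence $r>r_0$ and $b=\beta a$. Lemma 5.1c and the inequality $R\le\eta$ now give

$$\gamma^te+b\ge\gamma^te+\beta(\|\gamma_\perp\|-R-\eta)\ge c-\frac c2>\eta,$$

which is a contradiction. Q.E.D.

### 5.2 The dichotomy theorem

**THEOREM 5.1:** Suppose that a Jacobian condition admits an asymmetric matrix and admits a matrix that is not area-monotone. Then there are constants $\epsilon_0>0$, $M$ and $n_0$, depending only on the condition, with the following property.

Let $n\ge n_0$, and consider any randomized algorithm that makes at most $e^{n/500}-4$ evaluations. On some problem that satisfies the condition, with constant $M$ and with $K$ the ball of radius $2$ in $R^n$, the algorithm returns an $\epsilon_0$-near solution with probability at most $2e^{-n/1000}$.

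**Proof:** Take $n_0$ and $\delta$ from Proposition 4.1, $M$ from Lemma 5.2, and $\epsilon_1$ from Lemma 5.3. Let $\epsilon_0=\epsilon_1/(8M)$ and $N=\lfloor e^{n/500}\rfloor$. We may assume that $N\ge4$, since the statement is otherwise empty.

Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere. For $3\le j\le N$, let $f_j$ be the function (8) built from $v_1,\dots,v_j$. If these vectors violate (6), let $f_j(x)=x$. The input is $f_N$, which satisfies the condition by Lemma 5.2. We now use a standard argument for random chains (see, for example, [4]).

Suppose that (6) holds. For $s\ge2$ and $i=\min\{\lfloor s\rfloor,N\}$, the coefficient of $v_i$ in $\gamma(s)$ is at least $1/2$. The other coefficients are nonnegative and sum to at most $1/2$. Therefore $v_i^t\gamma(s)\ge9/20$. This has two consequences.

(i) By Lemma 5.3, every $\epsilon_0$-near solution $x$ for $f_N$ satisfies $v_N^tx\ge9/20-R>1/4$.

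(ii) If $v_i^tx\le1/4$ for all $i\ge j$, then $f_N(x)=f_j(x)$. Indeed, the two curves agree for $s\le j$, and $x$ is at distance at least $1/5>R$ from the remaining part of each.

Fix the random choices of the algorithm, and regard its output as a final query. Consider a simulated run in which the $k$th query $x^k$ receives the answer $f_{k+2}(x^k)$. There are at most $N-2$ queries, and $x^k$ depends only on $v_1,\dots,v_{k+1}$.

For a fixed unit vector $u$ and a uniformly random unit vector $v$, we have $Pr(u^tv\ge\alpha)\le e^{-n\alpha^2/2}$ for $0\le\alpha<1$ (see [2]). Since $\|x^k\|\le2$, it follows that $Pr(v_i^tx^k>1/4)\le e^{-n/128}$ whenever $i\ge k+2$. The probability that one of these events occurs, or that (6) fails, is at most

$$N^2e^{-n/128}+N^2e^{-n/200}\le2e^{-n/1000}.$$

Outside this event, (ii) and induction on $k$ show that the simulated run is the true run on $f_N$. By (i), its output is not an $\epsilon_0$-near solution.

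So the success probability, averaged over the vectors $v_i$, is at most $2e^{-n/1000}$. The same bound therefore holds for some fixed choice of the vectors. Q.E.D.

**THEOREM 5.2:** For every Jacobian condition, exactly one of the following holds.

I. All of its matrices are symmetric, or all are area-monotone. Every problem satisfying the condition can then be solved to accuracy $\epsilon$ with $O(\epsilon^{-5})$ evaluations, independently of $n$.

II. For some fixed $\epsilon_0>0$, every randomized algorithm that finds an $\epsilon_0$-near solution of each such problem with probability at least $2/3$ needs $e^{\Omega(n)}$ evaluations in the worst case.

**Proof:** If all the matrices are symmetric, or all are area-monotone, apply Theorem 3.1. Otherwise apply Theorem 5.1. The two conclusions are incompatible. Q.E.D.

### 5.3 Polynomiality and monotonicity

Following the notion of efficiency in [11], we call a Jacobian condition *polynomial* if some algorithm finds an $\epsilon$-near solution of every problem satisfying it, with probability at least $2/3$, using a number of evaluations polynomial in $n$ and $\log(1/\epsilon)$. We use two known results.

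**F1.** Lipschitz monotone problems can be solved deterministically with a number of evaluations polynomial in $n$ and $\log(1/\epsilon)$ ([1], Theorem 1.5; see also [13]).

**F2.** Consider the functions $H$ on $[0,1]^2$ with a 1-Lipschitz gradient. Finding a point with $res(x)\le\eta$ for $VI(\nabla H,[0,1]^2)$ takes $\Omega(\eta^{-1/2})$ evaluations for deterministic algorithms (Vavasis [16]). The same bound holds, up to logarithmic factors, for randomized algorithms (Bubeck and Mikulincer [3]).

In F2 we may assume that $\|\nabla H\|\le3$. Otherwise one partial derivative has a constant sign, and bisection on an edge of the square solves the problem.

**THEOREM 5.3:**

a. Every polynomial Jacobian condition implies area-monotonicity.

b. Area-monotonicity is not polynomial. It requires $\epsilon^{-\Omega(1)}$ evaluations when $n=2$.

c. A Jacobian condition that allows dummy variables is polynomial if and only if it implies monotonicity.

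**Proof:** a. Suppose that the condition admits a matrix that is not area-monotone. Take $n_0$ and $\delta$ from Proposition 4.1, and let $H$ be as in F2. Then

$$f(x)=\big(\delta\nabla H(x_1,x_2),\ x_3,\dots,x_{n_0}\big)$$

satisfies the condition on $[0,1]^{n_0}$, with constants independent of $H$. Its gap is at least $\delta$ times the gap of $\nabla H$ at $(x_1,x_2)$. By Lemma 2.1, an $\epsilon$-near solution and one further evaluation give a point with residual $O(\sqrt\epsilon)$ for $\nabla H$. By F2, the condition is not polynomial.

b. Let $H$ be as in F2, and let $\eta>0$ be small. Let $J$ be the rotation of the plane through a right angle. On the open unit square, define

$$\psi(x)=-\ln\big[x_1(1-x_1)x_2(1-x_2)\big],$$

$$K=\{x:\psi(x)\le4\ln(10/\eta)\},\qquad f=J(\nabla H+\eta\nabla\psi).$$

The matrix $\nabla f$ has trace zero almost everywhere, so $f$ is area-monotone.

On $K$, each of the four factors in $\psi$ is at least $(\eta/10)^4$. So A2 holds with $M=O(\eta^{-7})$. Take $\epsilon=\eta^{17}$. By Lemma 2.1, an $\epsilon$-near solution and one further evaluation give a point $x\in K$ with $res(x)\le2M\sqrt\epsilon\le\eta$.

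This point cannot lie on the boundary of $K$. There one of the four factors is at most $\eta/10$, so $\eta\|\nabla\psi\|\ge8$. The normal cone is generated by $\nabla\psi$. Hence every vector in $f(x)+N_K(x)$ has a component of at least $8-3=5$ in the direction $J\nabla\psi$.

So $x$ is an interior point, and $\|\nabla H(x)+\eta\nabla\psi(x)\|\le\eta$. For $y\in[0,1]^2$ we have $\nabla\psi(x)^t(y-x)\le4$, since each logarithm contributes at most one. Therefore $\nabla H(x)^t(y-x)\ge-6\eta$. One more projection step gives a point with residual at most $2\sqrt{6\eta}$ for $\nabla H$ on the square. The lower bound now follows from F2.

c. If the condition implies monotonicity, it is polynomial by F1. Otherwise it admits a matrix $A$ with $\lambda_1(A)<0$. Then it also admits $diag(A,0)$, which is not area-monotone, and part (a) applies. Q.E.D.

## 6 Conclusions and open questions

We have determined which Jacobian conditions, in the sense of Definition 3, let us solve Lipschitz variational inequalities to any fixed accuracy without exponentially many evaluations. There are two maximal ones. The first is symmetry, which leads back to optimization. The second is area-monotonicity, under which the contraction of areas takes the place of an objective function. Among the conditions that allow dummy variables, polynomial dependence on $n$ and $\log(1/\epsilon)$ is possible only under monotonicity.

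The following questions remain open.

1. *What is the optimal dimension-free rate for area-monotone problems?* We have no reason to believe that the exponent five is sharp.

2. *Is any nonmonotone Jacobian condition polynomial?* By Theorem 5.3, it would have to be strictly stronger than area-monotonicity and could not allow dummy variables. The natural candidates are $\lambda_1+\theta\lambda_2\ge0$ with $0<\theta<1$.

3. *Can problems that satisfy (2) be solved with a number of evaluations polynomial in $1/\mu$ and $\log(1/\epsilon)$?* Such a method would have to reduce to something like bisection in dimension one.
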